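# A Linear Programming Approach to Stable Controlled Islanding with Margin-Dependent Approximation Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controlled islanding contains a disturbance by cutting a network into pieces and abandoning those that cannot be stabilized. Cheng, Niu, Clark, and Poovendran gave a submodular algorithm for this problem with a 1/2-optimality bound, but that bound has an offset larger than the cost of abandoning every node. We prove guarantees without this offset for networks whose separable energy function satisfies quadratic node and edge bounds. Our algorithms always return stable islands, and are compared with the best islanding whose Lyapunov comparison matrix has a normalized margin $\delta$. For diffusive coupling on any graph, one linear program gives a cost within a factor $1+1/(4\delta)$ of this benchmark, and the order $1/\delta$ is optimal unless P = NP. On planar graphs, in polynomial time for fixed $\delta$ and $\epsilon$, we obtain a factor $1+\epsilon$ on the cost for diffusive coupling, and a factor $1-\epsilon$ on the retained value for general coupling, including negative edges. Without a margin, approximation within $n^{1-\epsilon}$ is NP-hard even for planar linear diffusive networks.**

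## I. Introduction

A local fault in a power grid or another interconnected system can spread along the couplings until the whole system fails. Controlled islanding interrupts this process by removing edges. Some of the resulting islands recover and others are lost, and the operator would like the loss to be as small as possible.

The choice is difficult because an edge can either help or harm stability. It may expose a healthy node to a faulty one, or it may supply the damping that an unstable node needs. Abandoning one node can therefore destabilize its neighbors, so islanding can itself start a cascade.

Cheng, Niu, Clark, and Poovendran [1] encoded Lyapunov conditions and the cost of lost nodes in one objective. Their main results represent this objective as a nonincreasing supermodular function on the bases of a matroid, and deduce a 1/2-optimality bound for local search. The factor 1/2 is measured from the value of the supermodular function at the empty set. That value is at least $2n+1$ times the cost of the entire $n$-node network, so the bound does not exclude a total blackout (Section IV-D).

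This paper bounds the cost itself. The main observation is that a stability margin limits the size of a cascade. We assume positive costs and a separable energy function with quadratic bounds (Assumption 1). We write $\mathrm{OPT}_\delta$ for the least cost of an islanding whose comparison matrix has margin $\delta$ (Definition 1). For scalar linear diffusive networks with equal costs, this margin is the exponential decay rate divided by the largest weighted degree. Our results are the following.

- We give a linear program whose solution defines stable islands on any graph. For diffusive coupling, the cost is at most $(1+\frac{1}{4\delta})\mathrm{OPT}_\delta$, simultaneously for all $\delta>0$. For other couplings, we prove a bound that also charges for the nondiffusive edges that the benchmark cuts.
- On planar graphs, for fixed $\delta$ and $\epsilon$, we give polynomial-time algorithms that achieve cost at most $(1+\epsilon)\mathrm{OPT}_\delta$ for diffusive coupling, and that retain a $1-\epsilon$ fraction of the benchmark's value for every coupling satisfying Assumption 1.
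- We prove that, unless P = NP, the order $1/\delta$ cannot be improved on general graphs, neither $\delta$ nor $\epsilon$ can be removed from the planar cost bound, and negative edges rule out any multiplicative cost bound on general graphs.

Section II reviews earlier work, and Section III gives the model and background. Section IV develops the algorithms and their guarantees. Section V treats two classes of dynamics, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Islands have been computed using slow coherency [3], spectral clustering [4], and mixed-integer programming [5]. Submodular methods were developed in [6], [7], and were combined with Lyapunov conditions in [1]. Cheng and Clark [2] recently added edge costs and a reconnection stage, using a Lyapunov condition that prescribes a decay rate for each stable island. Their method is again a supermodular reformulation, with a guarantee for the inner loop of a local search on fixed sample sets. Both [1] and [2] allow more general energy functions than we do. We are not aware of an earlier approximation ratio for the cost of a Lyapunov-certified islanding.

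Related problems include partitioning graphs with supplies and demands [8] and stable partitioning of ecological networks [9]. Saha et al. [10] approximate the cheapest removal of nodes or edges that reduces the spectral radius below a threshold. There, further removals preserve feasibility, which is not the case in islanding.

Several of our tools are classical. Comparison matrices for composite Lyapunov functions are described in [11, Sec. 9.5]. Linear programs with our sign pattern were studied by Cottle and Veinott [12], and a similar program computes financial clearing vectors [13]. The planar algorithms use Baker's layering [14], the IMS localization formula [15], the splitting of a matrix into $2\times2$ semidefinite blocks [16], and rounded dynamic programming on tree decompositions, as in [17]. Our contribution is the analysis showing that the islands obtained are stable and that the resulting cascade has bounded cost, together with the lower bounds.

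## III. Preliminaries

### A. System and Islanding Model

We use the model of [1]. Let $G=(V,E)$ be an undirected graph with $n$ nodes, neighbor sets $N(i)$, and maximum degree $\Delta\ge1$. For $T\subseteq V$, let $E(T)$ be the set of edges with both ends in $T$. When $T$ is an island, its nodes follow

$$\dot x_i=f_i(x_i)+\sum_{j\in N(i)\cap T}f_{ij}(x_i,x_j),\qquad i\in T, \tag{1}$$

where the states may be vectors and all functions are locally Lipschitz. The island is *stable* if all its states converge to zero from every initial state in a given set $Y$.

*Assumption 1:* There are continuously differentiable positive definite functions $W_i$, continuous positive definite functions $\sigma_i=\sigma_i(x_i)$, and $\beta>0$ such that $\Omega_\beta=\{x:\sum_iW_i(x_i)\le\beta\}$ is compact and contains $Y$. On $\Omega_\beta$, every node and edge satisfies

$$\frac{\partial W_i}{\partial x_i}f_i(x_i)\le a_i\sigma_i^2, \tag{2}$$

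$$\frac{\partial W_i}{\partial x_i}f_{ij}(x_i,x_j)+\frac{\partial W_j}{\partial x_j}f_{ji}(x_j,x_i)\le 2g_{ij}\sigma_i\sigma_j-h_{ij}\sigma_i^2-h_{ji}\sigma_j^2, \tag{3}$$

where $a_i\in\mathbb R$, $g_{ij}=g_{ji}>0$, and $|h_{ij}|,|h_{ji}|\le g_{ij}$.

An edge is *diffusive* if $h_{ij}=h_{ji}=g_{ij}$, so that the right side of (3) is $-g_{ij}(\sigma_i-\sigma_j)^2$. A network is diffusive if all its edges are. Nodes may be unstable in isolation, since $a_i$ may be positive.

Assumption 1 can be met whenever $Y$ is bounded, $f_i(0)=0$, and $f_{ij}(0,0)=0$. Take $W_i=\|x_i\|^2/2$, $\sigma_i=\|x_i\|$, and $a_i=g_{ij}=-h_{ij}$ equal to a common Lipschitz constant on $\Omega_\beta$. This choice is conservative, and Section V gives sharper ones.

### B. Background on Matrices and Planar Graphs

The first fact is a form of the Perron–Frobenius theorem. Its last statement follows by treating each connected component separately.

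*Lemma 1:* Let $M$ be symmetric with nonpositive off-diagonal entries. If the graph of its nonzero off-diagonal entries is connected, then its least eigenvalue has an entrywise positive eigenvector. Whether or not this graph is connected, $M\succeq0$ implies that $Mv\ge0$ for some entrywise positive $v$.

The *level* of a node is its distance from a fixed root of its connected component.

*Lemma 2 ([14], [18, Ch. 7]):* Let $G$ be planar, and let $X$ be the set of nodes whose level is congruent to $s$ modulo $k$. A tree decomposition of $G-X$ of width $O(k)$ can be found in polynomial time.

## IV. Problem Formulation

### A. Problem Statement

A *strategy* $I$ partitions $V$ into an abandoned set $Z$ and retained islands $V_1,\dots,V_m$, and cuts all edges between different parts. We write $S=V\setminus Z$. Islands may be disconnected, since splitting an island into its components does not change the dynamics. A strategy is stable if all its retained islands are. Node $i$ has cost $c_i>0$, and $c(T)=\sum_{i\in T}c_i$. We call $c(Z)$ the *cost* and $c(S)$ the *retained value*.

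*Problem 1 ([1]):* Find a stable strategy of minimum cost.

The input consists of $G$ and rational values of $a,g,h,c$. Let $d_i=\sum_{j\in N(i)}g_{ij}$. Multiplying all costs by one constant does not change the problem, so we normalize them to satisfy

$$d_i\le c_i\quad\text{for all } i. \tag{4}$$

Let $\|w\|_c^2=\sum_ic_iw_i^2$, and let $C$ be the diagonal matrix of the costs on the relevant node set.

The *comparison matrix* $M_T$ of a set $T$ is the symmetric matrix defined by

$$(M_Tw)_i=-a_iw_i+\sum_{j\in N(i)\cap T}(h_{ij}w_i-g_{ij}w_j),\qquad i\in T. \tag{5}$$

In general, $M_T$ is not a principal submatrix of $M_V$, because cutting an edge changes the diagonal. Let $M_I$ be block diagonal with blocks $M_{V_1},\dots,M_{V_m}$.

*Definition 1:* A strategy is *certified* if $M_I\succ0$. It has *margin* $\delta>0$ if $M_I\succeq\delta C$. The least cost of a strategy with margin $\delta$ is $\mathrm{OPT}_\delta$.

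The strategy with $Z=V$ has every margin, so $\mathrm{OPT}_\delta$ is always defined. In a diffusive network, the quadratic form of $M_T$ is

$$q_T(w)=\sum_{(i,j)\in E(T)}g_{ij}(w_i-w_j)^2-\sum_{i\in T}a_iw_i^2. \tag{6}$$

Hence $M_S\succeq M_I$ in a diffusive network, and retained islands can be merged without loss of margin.

### B. Islanding Framework

We begin with the standard composite Lyapunov argument.

*Proposition 1:* Under Assumption 1, every certified strategy is stable.

*Proof:* Let $T$ be a retained island and $W_T=\sum_{i\in T}W_i$. Any state of $T$ with $W_T\le\beta$, extended by zeros, lies in $\Omega_\beta$. Summing (2) and (3) gives $\dot W_T\le-\sigma^\top M_T\sigma$ at such a state, which is negative unless the state is zero. The compact set $\{W_T\le\beta\}$ contains all initial states of the island and is forward invariant. Lyapunov's theorem gives convergence to zero. ■

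Our first algorithm assigns each node a value in $[0,1]$ and abandons the nodes whose value reaches 1.

**Algorithm 1** Linear programming algorithm for controlled islanding

1. Compute an optimal solution $u$ of
$$\text{maximize }\sum_{i\in V}u_i\quad\text{s.t.}\quad M_Vu\le0,\quad 0\le u\le\mathbf 1. \tag{7}$$
2. Abandon $Z=\{i:u_i=1\}$.
3. Retain the connected components of $G-Z$.

The program is bounded, and $u=0$ is feasible. The next lemma is purely algebraic, so it also applies to subgraphs and to modified values of $a_i$.

*Lemma 3:* The output of Algorithm 1 satisfies $M_{V\setminus Z}\succ0$.

*Proof:* If $u_i<1$, then $(M_Vu)_i=0$. Otherwise a small increase in $u_i$ would keep row $i$ feasible and would not increase any other row, contradicting optimality.

Let $T$ be a component of $G-Z$. Let $\lambda$ be the least eigenvalue of $M_T$, with eigenvector $v>0$ from Lemma 1.

Suppose first that no edge joins $T$ to $Z$. Then $M_T$ is a diagonal block of $M_V$ with no coupling to other nodes. If $\lambda\le0$, adding a small positive multiple of $v$ to $u$ preserves feasibility and increases the objective. Hence $\lambda>0$.

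Now suppose that some edge joins $T$ to $Z$. For $i\in T$, (5) gives

$$(M_Tu_T)_i=(M_Vu)_i+\sum_{j\in N(i)\cap Z}(g_{ij}-h_{ij}u_i).$$

The first term is zero. Each summand is positive, because $h_{ij}\le g_{ij}$ and $0\le u_i<1$. Thus $M_Tu_T$ is nonnegative and nonzero, and $\lambda v^\top u_T=v^\top M_Tu_T>0$. Since $v^\top u_T\ge0$, we again have $\lambda>0$. ■

For a strategy $I^*$, let $\tau(I^*)$ be the sum of $g_{ij}$ over the nondiffusive edges that join two different retained islands. We can now state the guarantee for arbitrary graphs.

*Theorem 1:* Under Assumption 1, Algorithm 1 returns a stable strategy in polynomial time. For every $\delta>0$, its abandoned set $Z$ satisfies the following.

(a) If the network is diffusive, then
$$c(Z)\le\Big(1+\frac1{4\delta}\Big)\mathrm{OPT}_\delta .$$

(b) In general, for every strategy $I^*$ with margin $\delta$ and abandoned set $Z^*$,
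$$c(Z)\le\Big(1+\frac2\delta\Big)c(Z^*)+\frac4\delta\,\tau(I^*).$$

*Proof:* Stability follows from Lemma 3 and Proposition 1. Let $I^*$ have margin $\delta$, and let $S^*=V\setminus Z^*$. Multiply row $i$ of $M_Vu\le0$ by $u_i$ and sum over $S^*$ to obtain

$$0\ge u_{S^*}^\top M_{I^*}u_{S^*}+\sum_{i\in S^*}\ \sum_{j:\,(i,j)\text{ cut by }I^*}(h_{ij}u_i^2-g_{ij}u_iu_j). \tag{8}$$

Since $u_i=1$ on $Z$, the first term is at least $\delta\,c(Z\setminus Z^*)$.

An edge between two retained islands contributes two summands. Their total is $g_{ij}(u_i-u_j)^2\ge0$ if the edge is diffusive, and is at least $-4g_{ij}$ otherwise.

An edge from $i\in S^*$ to $j\in Z^*$ contributes one summand, which is at least $-2g_{ij}$. If the edge is diffusive, this summand is

$$g_{ij}u_i(u_i-u_j)\ge g_{ij}u_i(u_i-1)\ge-g_{ij}/4.$$

By (4), the edges between $S^*$ and $Z^*$ have total weight at most $c(Z^*)$.

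Therefore $\delta\,c(Z\setminus Z^*)$ is at most $c(Z^*)/4$ in a diffusive network, and at most $2c(Z^*)+4\tau(I^*)$ in general. Both claims follow from $c(Z)\le c(Z^*)+c(Z\setminus Z^*)$. ■

The algorithm needs no knowledge of $\delta$, no sampled states, and no search for counterexamples. It also accommodates a required margin and charges for cut edges, two features considered in [2].

*Corollary 1:* For a diffusive network and $0<\delta'<\delta$, a strategy with margin $\delta'$ and cost at most $\big(1+\frac1{4(\delta-\delta')}\big)\mathrm{OPT}_\delta$ can be found in polynomial time. Suppose that cut edges also carry nonnegative charges, totaling at most $\theta c_i$ over the edges at each node $i$. Then the cost including charges is at most $1+\theta$ times this bound.

*Proof:* Replace $a_i$ by $a_i+\delta'c_i$, which subtracts $\delta'C$ from every comparison matrix, and apply Lemma 3 and Theorem 1(a). Every edge cut by the algorithm has an end in $Z$, so the charges total at most $\theta c(Z)$. ■

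### C. Islanding of Planar Networks

We first show that, when the treewidth is small, one can match the benchmark's cost by giving up half of its margin.

*Lemma 4:* Let a planar network satisfying (4) be given with a tree decomposition of width $b$, prices $p_i\ge0$, and $\delta\in(0,1]$. In time $(2\Delta/\delta)^{O(b+1)}$ times a polynomial in the input size, one can find a strategy with margin $\delta/2$ whose abandoned set has total price no larger than that of any strategy with margin $\delta$.

*Proof:* Let $\eta=\delta/4$, $\gamma_i=\eta c_i/\Delta$, and $K=\lceil2\Delta/\eta^2\rceil$. A *labeling* gives each node a color in $\{0,\dots,5\}$. Color 0 is abandoned, and each other color class is an island. Call an edge *active* if its ends have the same nonzero color. The labeling also gives each active edge two integers $\xi_{ij},\xi_{ji}\in[-K,K]$. With $\ell_{ij}=h_{ij}+\gamma_i\xi_{ij}$, we require

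$$\ell_{ij},\ell_{ji}\ge0,\quad \ell_{ij}\ell_{ji}\ge g_{ij}^2\qquad\text{on each active edge}, \tag{9}$$

$$\gamma_i\sum_j\xi_{ij}\le-a_i-\delta c_i/2\qquad\text{at each retained node}. \tag{10}$$

Sums over $j$ in this proof run over the active edges at $i$.

*Every labeling has margin $\delta/2$.* By (9), $2g_{ij}w_iw_j\le\ell_{ij}w_i^2+\ell_{ji}w_j^2$. Hence

$$w^\top M_Iw\ge\sum_{i\in S}\Big(-a_i-\gamma_i\sum_j\xi_{ij}\Big)w_i^2\ge\frac\delta2\|w\|_c^2 .$$

*Every strategy with margin $\delta$ has a labeling with the same abandoned set.* Split its retained islands into connected components. Contracting these gives a planar graph, so five colors suffice to give adjacent islands different colors. The active edges are then exactly the edges inside retained islands. Lemma 1, applied to $M_I-\delta C$, gives $v>0$ with

$$\sum_j\big(g_{ij}v_j/v_i-h_{ij}\big)\le-a_i-\delta c_i .$$

Let $t_{ij}$ be the point of $[\eta,1/\eta]$ nearest to $v_j/v_i$. Then $t_{ij}t_{ji}=1$ and $t_{ij}\le v_j/v_i+\eta$. Set $\xi_{ij}=\lceil(g_{ij}t_{ij}-h_{ij})/\gamma_i\rceil$. Since $|g_{ij}t_{ij}-h_{ij}|\le2c_i/\eta$, we have $|\xi_{ij}|\le K$. Also $\ell_{ij}\ge g_{ij}t_{ij}$, which gives (9). Finally,

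$$\gamma_i\sum_j\xi_{ij}\le-a_i-\delta c_i+\eta d_i+\Delta\gamma_i\le-a_i-\delta c_i/2,$$

which is (10).

*A cheapest labeling can be computed.* Use a nice tree decomposition in which each edge is introduced once [18, Ch. 7]. For each node in the current bag, a state records its color and the sum of its integers on the edges introduced so far. There are at most $(6(2\Delta K+1))^{b+1}$ states, and we store the least price attaining each.

An introduced node receives any color and the sum zero. When an active edge is introduced, we try all pairs satisfying (9). At a join, colors must agree, and sums and prices are added. When a node is forgotten, we check (10) if it is retained and add $p_i$ otherwise. Each step takes time polynomial in the number of states and the input size. ■

It remains to divide a planar network into parts of small treewidth. Deleting layers can start a cascade, and we use Lemma 3 to contain it.

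*Theorem 2:* Let $G$ be planar, let Assumption 1 hold, and let rational $\delta,\epsilon\in(0,1]$ be given. Each of the following can be computed in time $(2\Delta/\delta)^{O(\delta^{-3/2}/\epsilon)}$ times a polynomial in the input size.

(a) If the network is diffusive, a stable strategy with $c(Z)\le(1+\epsilon)\mathrm{OPT}_\delta$.

(b) In general, a stable strategy with $c(S)\ge(1-\epsilon)\big(c(V)-\mathrm{OPT}_\delta\big)$.

*Proof:* Let $I^*$ attain $\mathrm{OPT}_\delta$, with abandoned set $Z^*$ and retained set $S^*$. If $a_i\ge d_i$, then the diagonal entry of node $i$ is nonpositive in every comparison matrix, so no certified strategy retains $i$. Replacing each $a_i$ by $\min\{a_i,d_i\}$ thus changes neither the certified strategies nor their matrices. We may therefore assume $a_i\le d_i\le c_i$.

**(a)** Let $R=\lceil3/\sqrt\delta\rceil$ and $k=\lceil12(2R+1)/(\delta\epsilon)\rceil$. For a shift $s\in\{0,\dots,k-1\}$, let $r_i$ be the distance from the level of $i$ to the set $s+k\mathbb Z$. Along any edge, $|r_i-r_j|\le1$. Define

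$$X=\{i:r_i=0\},\qquad B=\{i:r_i\le R\}.$$

Set $p_i=(1+4/\delta)c_i$ for $i\in B$ and $p_i=c_i$ otherwise. We perform two steps for each shift and return the cheapest result.

1. Apply Lemma 4 to $G-X$ with prices $p$, and with $a_i$ replaced by $a_i-\sum_{j\in N(i)\cap X}g_{ij}$. Let $D\subseteq V\setminus X$ be the abandoned set, and put $T=V\setminus D$.
2. Run Algorithm 1 on the subgraph induced by $T$, without the change made in Step 1. Extend its solution $u$ by zero on $D$, and abandon $Z=D\cup\{i:u_i=1\}$.

The result is certified by Lemma 3, and the running time follows from Lemmas 2 and 4. Moreover,

$$c(Z)\le c(D)+\|u\|_c^2. \tag{11}$$

In Step 1, the quadratic form of a set $U\subseteq V\setminus X$ is $q_{U\cup X}$ restricted to vectors that vanish on $X$. On such vectors, $q_{S^*\cup X}\ge q_{S^*}$ by (6). Since $M_{S^*}\succeq M_{I^*}$, retaining $S^*\setminus X$ as one island has margin $\delta$ in Step 1. Lemma 4, followed by merging the islands it returns, gives

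$$p(D)\le p(Z^*),\qquad q_T(z)\ge\frac\delta2\|z\|_c^2\ \text{ whenever $z$ vanishes on } X\cup D. \tag{12}$$

To bound $\|u\|_c$, we split $u$ into a part near $X$ and a part that vanishes on $X$. Let

$$\phi_i=\frac\pi2\min\{1,r_i/R\},\qquad y_i=u_i\cos\phi_i,\qquad z_i=u_i\sin\phi_i .$$

Then $y_i^2+z_i^2=u_i^2$. On each edge,

$$\begin{aligned}(y_i-y_j)^2+(z_i-z_j)^2-(u_i-u_j)^2&=2u_iu_j\big(1-\cos(\phi_i-\phi_j)\big)\\&\le\frac{\pi^2}{8R^2}(u_i^2+u_j^2).\end{aligned}$$

The constraints of (7) imply $q_T(u)\le0$. Using (4) and $\pi^2/(8R^2)\le\delta/4$, we obtain

$$q_T(y)+q_T(z)\le\frac\delta4\|u\|_c^2. \tag{13}$$

We next compare $q_T(y)$ with $q_{S^*}(y)$. We have $0\le y\le\mathbf 1$, and $y_i=0$ if $i\in D$ or $r_i\ge R$. An edge in $E(S^*)\setminus E(T)$ has an end in $D$. Its term in (6) is nonzero only if the other end has $r_i<R$, in which case the end in $D$ lies in $B$. These edges contribute at most $c(D\cap B)$ to $q_{S^*}(y)-q_T(y)$. The other edges contribute at most zero. The node terms contribute $\sum_{i\in Z^*}a_iy_i^2\le c(Z^*\cap B)$.

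The margin of $I^*$ gives $q_{S^*}(y)\ge\delta\sum_{i\in S^*}c_iy_i^2\ge\delta\|y\|_c^2-c(Z^*\cap B)$. Hence

$$q_T(y)\ge\delta\|y\|_c^2-c(D\cap B)-2c(Z^*\cap B). \tag{14}$$

Combining (12)–(14) yields $\frac\delta4\|u\|_c^2\le c(D\cap B)+2c(Z^*\cap B)$. By (11), (12), and the choice of prices,

$$c(Z)\le p(D)+\frac8\delta c(Z^*\cap B)\le c(Z^*)+\frac{12}\delta c(Z^*\cap B).$$

Each node belongs to $B$ for $2R+1$ of the $k$ shifts. For some shift, the last term is therefore at most $\epsilon\,c(Z^*)$.

**(b)** Let $k=\lceil3/(\delta\epsilon)\rceil$. For each shift, abandon the set $X$ of Lemma 2, and apply Lemma 4 to $G-X$ with prices $c$ and parameter $\delta/2$. Return the best result. It has margin $\delta/4$, and hence is stable.

Choose a shift with $c(X\cap S^*)\le c(S^*)/k$. It suffices to exhibit a strategy on $G-X$ with margin $\delta/2$ and retained value at least $(1-\epsilon)c(S^*)$.

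Consider the graph on $S^*$ whose edges are those inside the islands of $I^*$. Replace $a_i$ by $a_i+\delta c_i/2$ for $i\notin X$, and by $d_i$ for $i\in X$. Let $u$ solve (7) for this network, and let $S'=\{i\in S^*:u_i<1\}$. By Lemma 3, the modified comparison matrix of $S'$ is positive definite. A node of $X$ would have a nonpositive diagonal entry, so $S'\cap X=\emptyset$. Intersecting the islands of $I^*$ with $S'$ thus gives a strategy on $G-X$ with margin $\delta/2$.

Let $w$ equal $u$ on $S^*\setminus X$ and zero on $S^*\cap X$. Multiply row $i$ of the constraints by $w_i$, sum, and move the terms involving $X$ to the right. Since all entries of $u$ lie in $[0,1]$, this gives

$$\frac\delta2\|w\|_c^2\le w^\top\Big(M_{I^*}-\frac\delta2C\Big)w\le\sum_{j\in X\cap S^*}d_j\le c(X\cap S^*).$$

Consequently,

$$c(S^*\setminus S')\le c(X\cap S^*)+\|w\|_c^2\le\frac3\delta\,c(X\cap S^*)\le\epsilon\,c(S^*).\qquad■$$

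### D. Comparison with the Submodular Bound

The objective $F$ minimized by the algorithm of [1] is $c(Z)$ plus a penalty on the positive part of the total energy derivative of the retained nodes. It is extended to a nonincreasing supermodular function $\overline F$. Theorem 2 of [1] is printed as $F(A)\ge\frac12F(A')$ for a local optimum $A$ and any basis $A'$. The result it invokes [19] applies to the gain $\overline F(\emptyset)-\overline F$, and the corresponding upper bound on the objective is

$$F(A)\le\tfrac12F(A')+\tfrac12\overline F(\emptyset). \tag{15}$$

Equation (10) of [1] gives $\overline\chi_{0j}(\emptyset)=2n+1$ for the extended indicator that node $j$ is lost. Hence $\overline F(\emptyset)\ge(2n+1)c(V)$. Every strategy with zero penalty satisfies (15), including the one that abandons all nodes.

Certified strategies have zero penalty, so all our outputs satisfy (15). Against strategies with margin $\delta$, Theorems 1(a) and 2(a) bound $F$ with no offset. Theorem 2(b) is a bound on the gain, as in [1]. For planar graphs it replaces the baseline $\overline F(\emptyset)$ by the blackout cost $c(V)$, and the factor $1/2$ by $1-\epsilon$.

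## V. Verification of the Energy Bounds

This section checks Assumption 1 for the two types of coupling considered in [1].

### A. Linear Consensus Coupling

Let the states be scalar, let $Y$ be the unit ball, and let

$$f_i(x_i)=a_ix_i,\qquad f_{ij}(x_i,x_j)=\Gamma_{ij}(x_j-x_i), \tag{16}$$

where $\Gamma_{ij}=\Gamma_{ji}\ne0$ may have either sign. The system matrix is symmetric, so an island $T$ is stable if and only if

$$Q_T(x)=\sum_{(i,j)\in E(T)}\Gamma_{ij}(x_i-x_j)^2-\sum_{i\in T}a_ix_i^2$$

is positive definite. Assumption 1 holds with $W_i=x_i^2/2$, $\sigma_i=|x_i|$, $g_{ij}=|\Gamma_{ij}|$, and $h_{ij}=\Gamma_{ij}$.

Positive edges are diffusive. If an island has only positive edges, then $Q_T=q_T$, and certification is equivalent to stability. With negative edges inside an island, certification can be conservative.

For positive weights and equal costs, take $c_i=d_{\max}=\max_jd_j$. Theorem 1(a) then says that Algorithm 1 abandons at most $1+d_{\max}/(4\lambda)$ times as many nodes as any strategy whose retained states decay at rate $\lambda$.

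As an example, take the path 1–2–3 with unit weights and $a=(-3,\frac14,2)$. The solution of (7) is $u=(\frac16,\frac23,1)$. The algorithm abandons node 3 and retains node 2, which is unstable alone but is stabilized by node 1.

### B. Sinusoidal Coupling

Let $f_{ij}=\Gamma_{ij}\sin(x_j-x_i)$ with $\Gamma_{ij}=\Gamma_{ji}>0$, and suppose that $x_if_i(x_i)\le a_ix_i^2$. Take $W_i$ and $\sigma_i$ as above, with $\beta=\pi^2/16$ and $Y\subseteq\Omega_\beta$. On $\Omega_\beta$ we have $|x_i-x_j|\le\pi/2$, and so

$$(x_i-x_j)\sin(x_i-x_j)\ge\frac2\pi(\sigma_i-\sigma_j)^2.$$

The network is therefore diffusive for any rational $g_{ij}\in(0,2\Gamma_{ij}/\pi]$.

## VI. Hardness of Approximation

The lower bounds in this section apply to all stable outputs, whether certified or not. We use three known results.

- For some constant $\rho>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\rho$ fraction of the clauses. This holds with exactly three literals per clause and five occurrences per variable [20].
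- Satisfiability is NP-hard for formulas with a planar incidence graph, at most three literals per clause, and at most three occurrences per variable [21].
- Three-colorability is NP-hard for graphs of maximum degree four [22].

Take a formula with $\nu$ variables and $\mu$ clauses, having at most three literals per clause and five occurrences per variable. For an integer $L\ge1$, build a network of the form (16) as follows.

- Each variable has a hub with $a_i=-30$ and two literal nodes with $a_i=13$. Each literal is joined to the hub with weight 30.
- Each clause has a node with $a_i=0$, joined to each of its literals with weight 1.
- Each clause node has $L$ leaves with $a_i=0$, attached with weight $1/L$.

The network is diffusive. All costs are $60=d_{\max}$.

*Lemma 5:* If the formula is satisfiable, some strategy with margin $1/(1380L)$ abandons exactly $\nu$ nodes. If every assignment violates at least $e$ clauses, every stable strategy abandons at least $\nu+e(L+1)$ nodes.

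*Proof:* Given a satisfying assignment, abandon the false literals and retain everything else as one island. A hub with state $t$ and its true literal with state $y$ contribute

$$30t^2+30(t-y)^2-13y^2\ge t^2+\tfrac32y^2$$

to $Q_S$, where the inequality holds because $59\cdot15.5\ge30^2$.

Let each clause choose one true literal and use $y^2/10$ of this contribution. At least $y^2$ remains for each literal. For a clause with state $z$ and each of its leaves with state $\ell$,

$$(z-y)^2+\frac{y^2}{10}\ge\frac{z^2}{11},\qquad \frac1L\Big[(\ell-z)^2+\frac{z^2}{22}\Big]\ge\frac{\ell^2}{23L}.$$

The leaves use $z^2/22$ in total, so $z^2/22$ remains. The unused edge terms are nonnegative. Thus $Q_S(x)\ge\|x\|^2/(23L)$, which gives the stated margin.

Conversely, any stable strategy has $Q_S$ positive definite, by merging its islands. Suppose it retains both literals of a variable. Give them state 1, give their hub state $2/3$ if it is retained, and set all other states to zero. Then $Q_S\le20+5-26<0$, a contradiction. So at least $\nu$ literals are abandoned, and some assignment makes all retained literals true.

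A clause violated by this assignment has no retained literal. The indicator vector of the retained nodes among that clause node and its leaves then has $Q_S=0$. Hence all $L+1$ of these nodes are abandoned. ■

*Theorem 3:* There is a constant $\kappa>0$ with the following property. Fix $\delta\in(0,1/1380]$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always returns a stable strategy meeting any one of the following cost bounds, even for scalar linear dynamics.

(a) $(1+\kappa/\delta)\mathrm{OPT}_\delta$, on diffusive networks with equal costs.

(b) $\mathrm{OPT}_\delta$, on planar diffusive networks with equal costs.

(c) $n^{1-\epsilon}$ times the optimum of Problem 1, on planar diffusive networks with equal costs.

(d) Any finite multiple of $\mathrm{OPT}_\delta$, on networks (16) with signed weights.

(e) $n^{1-\epsilon}$ times the least cost of a strategy whose retained states decay at rate $1/23$, on planar networks with general linear coupling, equal costs, and bounded degrees and coefficients.

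*Proof:* **(a)** Use the formulas of [20], for which $\mu=5\nu/3$, and take $L=\lfloor1/(1380\delta)\rfloor$. In the satisfiable case, $\mathrm{OPT}_\delta\le60\nu$. In the other case, every stable strategy costs at least

$$60\big(\nu+\rho\mu(L+1)\big)>60\nu\Big(1+\frac{\rho}{1380\delta}\Big).$$

So we may take $\kappa=\rho/1380$.

**(b)** Use the formulas of [21]. A variable has at most three occurrences, so those of each sign are consecutive around it in a plane embedding. Replacing it by the path literal–hub–literal thus preserves planarity. With $L=1$, we have $\mathrm{OPT}_\delta\le60\nu$ if the formula is satisfiable, and every stable strategy costs more otherwise.

**(c)** Use the same planar construction with $L=(\nu+\mu)^q$ for a constant $q$. The costs in the two cases differ by a factor greater than $L/\nu\ge(\nu+\mu)^{q-1}$, while $n=O((\nu+\mu)^{q+1})$. For $q$ large in terms of $\epsilon$, this factor exceeds $n^{1-\epsilon}$ on all large instances.

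**(d)** Take a graph with $\nu$ vertices and maximum degree four. Give its vertices $a_i=0$ and its edges weight $-2$. Add three hubs with $a_i=-\nu$, each joined to every original vertex with weight 1. Set $c_i=d_i$, which is $\nu$ at a hub and at most 11 elsewhere.

Given a three-coloring, form an island from each color class and one hub. These islands have only positive edges. Since $t^2/2+(y-t)^2\ge y^2/3$, an island with hub state $t$ and vertex states $y_v$ satisfies $Q_T\ge\nu t^2/2+\sum_vy_v^2/3$. The margin is at least $1/33$, so $\mathrm{OPT}_\delta=0$.

Conversely, consider a stable strategy of cost zero. Each island contains a hub, since otherwise its constant vector has $Q_T=0$. No island contains two adjacent original vertices, since states $1$ and $-1$ on these and zero elsewhere give $Q_T\le3+3-8<0$. The islands therefore define a three-coloring.

**(e)** Start from the network in (b), and attach to each leaf a path of $L'$ new nodes with $f_i=0$ and cost 60. If $j$ precedes $i$ on such a path, starting from the leaf, set $f_{ij}=-x_i$ and $f_{ji}=0$. The new nodes do not affect the old ones. A new node obeys $\dot x_i=-x_i$ if it shares an island with its predecessor, and $\dot x_i=0$ otherwise.

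If the formula is satisfiable, abandoning the $\nu$ false literals gives decay rate at least $1/23$. Otherwise, the proof of Lemma 5 shows that some leaf is abandoned, and then so is its whole path. Choose $L'$ as $L$ was chosen in (c). ■

Part (a) matches Theorem 1(a) up to a constant factor. Part (e) shows that, for general coupling, the margin of the comparison matrix cannot be replaced by the true decay rate in Theorem 1(b).

## VII. Conclusions

We studied minimum-cost controlled islanding under a separable energy function with quadratic bounds. Relative to strategies with margin $\delta$, one linear program achieves the ratio $1+1/(4\delta)$ on every diffusive network, and the order $1/\delta$ is optimal unless P = NP. For fixed $\delta$, planar networks admit approximation schemes for the cost under diffusive coupling and for the retained value under general coupling.

These results concern convergence to the origin, as in Problem 1. They do not cover nonseparable energy functions or the synchronization variant of [1]. The best constant in front of $1/\delta$ also remains open.
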